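# On what the Greatest Convex Minorant retains of the Cumulative Sum Diagram: a Gaussian skeleton and Poisson short blocks

Claude

*Autonomous unpublished manuscript*

Running headline: The convex minorant in total variation.

## Abstract

Isotonic regression is considered when the slopes of the regression function are bounded above and away from zero, and the design points approximate, at the rate $n^{-1/3}$, a density which is bounded above and away from zero. The errors are i.i.d., with a density which is continuous at zero and has finite exponentially weighted variation. Every centered log-concave density qualifies. The law of the entire estimator is shown to split, up to a vanishing error in total variation, into two independent parts. One is a skeleton, which has the same law as under normal errors of the same variance. The other is a Poisson process of short blocks with an explicit intensity. It follows that the estimators for two such error laws with equal variance can be coupled to be exactly equal at all but $O_P(1)$ of the $n$ design points. If the laws differ, the exceptional points cannot be removed altogether. It also follows that the minorant carries the same information on the regression function as it does under normal errors, so that it is not asymptotically sufficient for any other error law in the class. Finally, a normal bootstrap, from a pilot whose slope and variance are accurate to $n^{-\alpha}$ with $\alpha>1/6$, is consistent in total variation for a pivot which encodes the whole skeleton.

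*Keywords:* asymptotic equivalence, Brownian excursion, greatest convex minorant, Hungarian representation, Poisson process, total variation.

## 1 Introduction

The least squares estimator $\hat\mu$ of an increasing regression function is a step function. Its values are the slopes of the greatest convex minorant (GCM) $\tilde G_n$ of the cumulative sum diagram (CSD) $G_n$. Pal & Woodroofe (2006) showed, for unequally spaced designs, that $\|G_n-\tilde G_n\|=O_P((\log n/n)^{2/3})$ in the supremum norm. Their result extends Durot & Tocquet (2003) and parallels Kiefer & Wolfowitz (1976), and Durot & Lopuhaä (2014) give a general version.

Pal and Woodroofe suggested that either function could therefore stand in for the other in harder problems. However, $G_n$ is the whole sample, while $\tilde G_n$ has only about $n^{1/3}$ vertices. A bound on the distance does not say which features of the sample survive. This article determines exactly what survives of the error distribution.

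The main theorem is stated in Section 2 and proved in Section 3. It assumes a regression function with slopes bounded above and away from zero, a design which is regular at the scale $n^{-1/3}$, and a light-tailed error density $f$ of bounded variation which is continuous at zero. The error law then affects the estimator only through its variance and through an independent Poisson process of short blocks. In particular, let $f$ and $g$ be two such densities with equal variance. The two estimators can be constructed on one probability space so that

$$\#\{i:\hat\mu^f_i\ne\hat\mu^g_i\}=O_P(1).\tag{1}$$

For example, an estimator computed from uniform errors can be made identical to one computed from normal errors, except at a bounded number of design points. We also find the limit of the total variation distance between the laws of the two estimators. It lies strictly between 0 and 1 when $f\ne g$.

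The usual way to pass from general errors to normal ones is the Hungarian representation of Komlós, Major & Tusnády (1975, 1976). It brings the two diagrams, and hence their minorants, within $O_P(\log n/n)$ of each other. For the diagrams this order is best possible, by the law of Erdős & Rényi (1970). It does not make any fitted values agree, and each statistic needs its own further argument. See Durot (2007) for $L_p$ errors and Durot, Kulikov & Lopuhaä (2012) for the supremum error. Han & Kato (2022) give rates of distributional approximation at one point. The coupling in (1) concerns all the fitted values at once, and it brings the minorants within $O_P(1/n)$.

The closest earlier results concern two exactly solvable cases. When the regression function is constant, the block lengths are distribution-free and have a Poisson description. This goes back to Sparre Andersen (1954) and Spitzer (1956); see Abramson & Pitman (2011) and Soloff, Guntuboyina & Pitman (2019). For Brownian motion with parabolic drift, Groeneboom (1989, 2011) described the vertices by a jump process whose rates involve the Brownian excursion. We use the cyclic shifts of the first theory and the excursion weights of the second. We know of no earlier approximation in total variation for a non-constant regression function.

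Section 4 contains the applications. After proving (1), we show that the minorant has information $1/\sigma^2$ per observation, where $\sigma^2$ is the error variance. The diagram has the Fisher information of $f$, which is larger unless $f$ is normal. So for non-normal errors the two functions are not interchangeable, despite their closeness. We then justify a bootstrap in total variation.

The proof starts from an exact formula for the law of the estimator as a product of block weights. The weight of a block of length $l$ agrees with a Brownian weight up to a relative error of about $l^{-1/2}$. There are about $n^{1/3}$ blocks of length $n^{2/3}$, so adding these bounds does not give a small total. We show instead that the sum of the errors is nearly constant, and a constant is removed by normalization.

## 2 Preliminary results

Let $0\le t_1<\dots<t_n\le1$ be design points, which may depend on $n$, with empirical distribution function $\Lambda_n$. We observe

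$$Y_i=m_i+\epsilon_i,\qquad m_i=\mu(t_i).$$

The CSD interpolates $G_n(j)=n^{-1}\sum_{i\le j}Y_i$ linearly on $[0,n]$. The fitted values are $\hat\mu_i=n[\tilde G_n(i)-\tilde G_n(i-1)]$.

**Assumptions:**

**A1** There is a distribution function $\Lambda$ on $[0,1]$ with $\|\Lambda_n-\Lambda\|=O(n^{-1/3})$.

**A2** $\Lambda$ has a density which is bounded above and away from zero.

**A3** For fixed $0<A<B$, we have $A(t-s)\le\mu(t)-\mu(s)\le B(t-s)$ whenever $s<t$.

**A4** The errors are i.i.d. with mean zero, variance $\sigma^2$ and density $f$. The density is continuous at $0$ and of bounded variation, and $\int e^{\theta_0|y|}\,|df(y)|<\infty$ for some $\theta_0>0$.

A1–A3 are slightly weaker than the assumptions of Pal & Woodroofe (2006). A1 holds almost surely for a sorted sample from $\Lambda$, so the results apply conditionally to such a design if it is independent of the errors. A4 implies $f(y)\le Ce^{-\theta_0|y|}$. It covers the normal, logistic, Laplace, uniform and centered exponential laws.

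A *block* is a maximal interval $I=\{k+1,\dots,k+l\}$ on which $\hat\mu$ is constant. It has a length $l$ and a value $a$. Since the values increase, the estimator is determined by the set $T_n$ of pairs $(l,a)$. Any finite set of pairs with distinct values and total length $n$ will be called a *fit*.

Put $r=\lfloor n^{1/20}\rfloor$. Call a block *short* if $l\le r$, and *long* if $l>\sqrt n$. Let $\xi_n$ be the set of pairs $(l,a)$ of the short blocks. Remove each short block, and add its length to the first long block on its right, or to the last long block if there is none on its right. No value is changed. The resulting fit $U_n$ is the *skeleton*. If there is no long block at all, put $U_n=T_n$ and $\xi_n=\emptyset$. The map $T_n\mapsto(U_n,\xi_n)$ is injective, and we write its inverse as $T_n=U_n\oplus\xi_n$.

Let $[a]$ be the point of $[\mu(0),\mu(1)]$ nearest to $a$, and let $a^\circ=a-[a]$. Writing $f^{*l}$ for the density of a sum of $l$ errors, define

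$$\nu_f(l,a)=f^{*l}(l\,a^\circ),\qquad l\ge1,\quad a\in\mathbb R .$$

Let $\Pi_f$ be the law of the Poisson process on $\mathbb N\times\mathbb R$ with this intensity. Let $\Pi_f^r$ be the law of its restriction to $l\le r$.

**Theorem 1** *Assume A1–A4. Let $Q_n$ be the law of the skeleton for the same design and the same $\mu$, with $N(0,\sigma^2)$ errors. Then, uniformly over $\mu$ satisfying A3,*

$$d_{TV}\big(\mathcal L(U_n,\xi_n),\;Q_n\otimes\Pi^r_f\big)\to0 .$$

Thus the number of blocks of a fixed length $l$ with value in the range of $\mu$ is asymptotically Poisson, with mean $(\mu(1)-\mu(0))f^{*l}(0)$. The number with value outside the range is asymptotically Poisson with mean $1/l$. These are the familiar spikes at the two ends.

In the proofs we rescale so that $\sigma=1$, write $\phi$ for the standard normal density, and take $n$ large. Positive constants $c,C$ may change from line to line, and depend on $\mu$ only through $A$ and $B$. The letter $\kappa$ denotes any factor of the form $\exp(C\sqrt{\log n})$. It absorbs powers of $\log n$ and is $n^{o(1)}$. By A1–A3,

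$$c\,\frac{j-i}n-Cn^{-1/3}\le m_j-m_i\le C\,\frac{j-i}n+Cn^{-1/3},\qquad 0\le i\le j\le n+1,\tag{2}$$

where $m_0=\mu(0)$ and $m_{n+1}=\mu(1)$. We use three classical facts.

**Hungarian representation:** The partial sums $S_i$ of the errors can be constructed together with a Brownian motion $\mathcal B$ so that $P(\max_{i\le l}|S_i-\mathcal B(i)|>C\log l)\le C/l$.

**Local limit theorem** (Petrov, 1975, Chapter VII)**:** We have $\sup_y|\sqrt l f^{*l}(\sqrt l\,y)-\phi(y)|=O(l^{-1/2})$. The error is $O(1/l)$ at $y=0$, where the first Edgeworth term vanishes. Using Chebyshev's inequality for $|y|>l^{1/6}$, we get

$$f^{*l}(0)=(2\pi l)^{-1/2}(1+O(1/l)),\qquad \int|f^{*l}-\phi^{*l}|=O(l^{-1/3}).\tag{3}$$

**Cyclic shifts:** Suppose that $l$ numbers sum to zero and have distinct partial sums. Exactly one of their cyclic shifts has its first $l-1$ partial sums positive, namely the shift which starts at the minimum (Spitzer, 1956). Likewise, a Brownian bridge shifted cyclically to start at its minimum is a Brownian excursion (Vervaat, 1979). The excursion has the law of the norm of a three-dimensional Brownian bridge.

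We now write down the law of the estimator. For $d\in\mathbb R^l$, put $s_0=s_l=0$ and

$$w_f(d)=l\int_{(0,\infty)^{l-1}}\prod_{i=1}^lf(s_i-s_{i-1}-d_i)\,ds_1\cdots ds_{l-1}.$$

For $l=1$ this means $f(-d_1)$. For $I=\{k+1,\dots,k+l\}$, write $w_f(I,a)$ for $w_f(d)$ with $d_i=m_{k+i}-a$. Densities of finite sets of pairs refer to counting measure on the lengths and Lebesgue measure on the ordered values.

**Lemma 1** *The fit $T_n$ has density $p_f(T)=\prod w_f(I,a)$, where the product runs over the blocks of $T$. If $l\ge2$ and $|d_i+x|\le\rho$ for all $i$, then*

$$|w_f(d)-f^{*l}(lx)|\le Cl^2\rho .$$

*Proof:* Outside a null set, a partition is that of $T_n$ exactly when two conditions hold. The block averages $a$ increase, and the proper partial sums $s_i$ of $Y-a$ within each block are positive. The change of variables to $(a,s_1,\dots,s_{l-1})$ has Jacobian $l$. This gives the density.

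If all $d_i=-x$, the integrand is invariant under cyclic shifts of the increments, so $w_f(d)=f^{*l}(lx)$. Changing one $d_i$ by at most $\rho$ changes one factor by at most $C\rho$ in $L_1$. Bound another factor by $\sup f$ and integrate out the rest. The weight changes by at most $Cl\rho$, and there are $l$ such changes. ∎

Next we remove the drift. Let $M(\theta)=Ee^{\theta\epsilon_1}$. For $|b|\le b_0$, a small constant, let $\theta(b)$ solve $M'(\theta)/M(\theta)=-b$. Put

$$J(b)=-b\,\theta(b)-\log M(\theta(b)),\qquad f_b(y)=f(y-b)\,e^{\theta(b)y+J(b)} .$$

Then $f_b$ is a density with mean zero. Also $\theta'(b)=-1+O(|b|)$ and $0\le J(b)=b^2/2+O(|b|^3)$. By A4,

$$\int e^{\theta_0|y|/2}\,|f_b(y)-f(y)|\,dy\le C|b|.\tag{4}$$

Let $\varphi_{b,\gamma}(\omega)=\int e^{(\gamma+i\omega)y}f_b(y)\,dy$. For $|b|,|\gamma|\le b_0$ we have

$$|\varphi_{b,\gamma}(\omega)|^2\le1+C\gamma^2-c(\omega^2\wedge1),\qquad|\varphi_{b,\gamma}(\omega)-\varphi_{0,\gamma}(\omega)|\le C|b|\,\big(\gamma^2+(\omega^2\wedge1)\big).\tag{5}$$

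For the first bound, note that $1\le\varphi_{b,\gamma}(0)\le1+C\gamma^2$. After normalization, $1-|\varphi_{b,\gamma}(\omega)|^2=E(1-\cos\omega X)$, where $X$ has a bounded density and a bounded second moment. With probability at least $1/2$, the distance from $\omega X$ to $2\pi\mathbb Z$ is at least $c(|\omega|\wedge1)$. The second bound follows from (4), because $f_b-f$ integrates both $1$ and $y$ to zero.

Given $v_1,\dots,v_{l-1}\ge0$, define

$$Z(b_1,\dots,b_l)=\int_{(0,\infty)^{l-1}}e^{-\sum v_is_i}\prod_{i=1}^lf_{b_i}(s_i-s_{i-1})\,ds .$$

If $d$ is nondecreasing and $\max|d_i|\le b_0$, summation by parts gives

$$w_f(d)=l\,e^{-\sum J(d_i)}Z(d),\qquad\text{with } v_i=\theta(d_i)-\theta(d_{i+1})\ge0.\tag{6}$$

The next lemma collects bounds of a standard kind. The use of a correlation inequality in part (a) follows Denisov, Sakhanenko & Wachtel (2018).

**Lemma 2** *Let $m\le n$. Let $S_j$ be the partial sums of independent variables $X_1,\dots,X_m$ with densities $f_{b_i}$, $|b_i|\le b_0$, or of their negatives.*

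*(a) If $x\ge0$ and $0\le\beta\le c/\sqrt m$, then $P(x+j\beta+S_j>0,\ 1\le j\le m)\le C(x+\log n)/\sqrt m$.*

*(b) The density of $S_m$ at $x$ is at most $C\min\{m^{-1/2},e^{-c|x|/\sqrt m}\}$.*

*(c) The density of $S_m$ at $x\ge0$, restricted to the event $\{S_1,\dots,S_{m-1}>0\}$, is at most $Cm^{-3/2}(x+\log n)\log n$.*

*Proof:* Let $V_j=x+j\beta+S_j$, and let $\tau$ be the first $j\ge1$ with $V_j\le0$. Put $H=x+C\log n+\beta E(\tau\wedge m)$. On $\{\tau\le m\}$ we have $V_\tau\ge-\max|X_i|$. So optional stopping gives $E[V_j;\tau>j]\le H$ for $j\le m$.

Both $V_j^+$ and $1\{\tau>j\}$ increase with the increments. Harris' inequality therefore gives

$$H\ge ES_j^+\,P(\tau>j)\ge c\sqrt j\,P(\tau>j).$$

Summing over $j$ gives $E(\tau\wedge m)\le CH\sqrt m$. Hence $H\le2(x+C\log n)$ when $\beta\sqrt m$ is small enough, and (a) follows.

The first bound in (b) follows by Fourier inversion from (5) and $\int|\varphi_{b,0}|^2\le C$. For the second, multiply the convolution by $e^{\gamma x}$ with $\gamma=\pm c/\sqrt m$. Bound one factor by its supremum and the others by their integrals.

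For (c), condition on the first and the last $\lfloor m/3\rfloor$ increments. Apply (b) to the middle part. Then apply (a) to the first part, started at $0$, and to the reversed last part, started at $x$. ∎

It follows that for any fixed $K$ and nondecreasing $d$,

$$w_f(d)\le Cl^{-1/2}\log^2n\qquad\text{if }\max|d_i|\le Kl^{-1/2}\log n.\tag{7}$$

If $Kl^{-1/2}\log n\le b_0$, this follows from (6) and part (c). Otherwise $l\le C\log^2n$, and part (b) gives $w_f(d)\le C\sqrt l$.

The cyclic shift argument does not apply to $Z(d)$, because the increments have different laws. We now show that they can all be given the same law. Each replacement changes a density by $O(|b_i|)$, but the total relative effect is of the order of the largest change, not the sum.

**Lemma 3** *Let $4\le l\le n$ and $\rho=\max|b_i|\le b_0$. Then, for any $v_i\ge0$,*

$$|Z(b)-Z(0)|\le C\rho\,l^{-3/2}\log^6n .$$

*Proof:* Let $\chi_i(x)=e^{-v_ix}1\{x>0\}$. Let $p_0$ and $q_l$ be unit masses at $0$, and for $0<i<l$ put

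$$p_i=\chi_i\cdot(p_{i-1}*f_{b_i}),\qquad q_i(x)=\chi_i(x)\int f(y-x)q_{i+1}(y)\,dy .$$

Replacing the factors one at a time gives $Z(b)-Z(0)=\sum_{i=1}^lD_i$, where

$$D_i=\iint p_{i-1}(x)\,(f_{b_i}-f)(y-x)\,q_i(y)\,dx\,dy .$$

By Lemma 2, both $p_j(x)$ and $q_{l-j}(x)$ are bounded, for $x>0$, by

$$C\min\{j^{-3/2}(x+\log n)\log n,\ e^{-cx/\sqrt j}\}.\tag{8}$$

With (4), this gives $|D_1|+|D_l|\le C\rho\,l^{-3/2}\log^2n$.

For the other terms we use an energy estimate with exponential weights. Fix $1\le j<j'\le\min(2j,\lceil l/2\rceil)$. Put

$$\gamma=\frac1{\sqrt j\log n},\qquad P_i(x)=e^{\gamma x}p_i(x),\qquad R_i(x)=e^{-\gamma x}q_i(x).$$

For a function $g$ with unitary Fourier transform $\hat g$, let $N(g)^2=\int(\gamma^2+(\omega^2\wedge1))|\hat g(\omega)|^2d\omega$. Plancherel's identity and the second bound in (5) give

$$|D_i|\le C\rho\,N(P_{i-1})N(R_i).$$

Since $0\le\chi_i\le1$, the first bound in (5) gives, for $j<i\le j'$,

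$$\|P_i\|_2^2\le(1+C\gamma^2)\|P_{i-1}\|_2^2-cN(P_{i-1})^2,\qquad\|R_{i-1}\|_2^2\le(1+C\gamma^2)\|R_i\|_2^2-cN(R_i)^2 .$$

Sum these inequalities, using $j\gamma^2\le1$, and apply the Cauchy–Schwarz inequality. The result is

$$\sum_{j<i\le j'}|D_i|\le C\rho\,\|P_j\|_2\,\|R_{j'}\|_2 .$$

To bound $\|P_j\|_2$, use the first term of (8) for $x\le C\sqrt j\log n$ and the second term beyond that point. This gives $\|P_j\|_2^2\le Cj^{-3/2}\log^5n$. The first term of (8) also gives $\|R_{j'}\|_2^2\le Cl^{-3}j^{3/2}\log^5n$. The powers of $j$ cancel, so the sum is at most $C\rho\,l^{-3/2}\log^5n$.

At most $C\log n$ such ranges cover $2\le i\le\lceil l/2\rceil$. The remaining terms are handled by reversing time, which exchanges the roles of $p$ and $q$. ∎

Let $e$ be a Brownian excursion on $[0,l]$, and define the Brownian weight

$$W(d)=\frac1{\sqrt{2\pi l}}\,\exp\Big(-\frac12\sum_{i=1}^ld_i^2\Big)\;E\exp\Big(-\sum_{i=1}^{l-1}(d_{i+1}-d_i)\,e(i)\Big).$$

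**Proposition 1** *Fix $K$. If $r<l\le n$, $d$ is nondecreasing and $\max|d_i|\le K(\log n/l)^{1/2}$, then*

$$\big|\log\{w_f(d)/W(d)\}\big|\le\kappa\,l^{-1/2}.$$

*Proof:* Let $\rho=K(\log n/l)^{1/2}$. In (6) we have

$$\sum J(d_i)=\tfrac12\sum d_i^2+O(l\rho^3),\qquad v_i=(d_{i+1}-d_i)(1+O(\rho)),\qquad\sum v_i\le C\rho .$$

Put $\Psi(s)=\exp(-\sum v_is_i)$. By Jensen's inequality, the expectation in $W(d)$ is at least $e^{-C\rho\sqrt l}\ge1/\kappa$. It differs from $E\Psi(e)$ by at most $C\rho^2\sqrt l$. By Lemma 3, it is therefore enough to prove

$$\sqrt{2\pi}\,l^{3/2}Z(0)=E\Psi(e)+O(\kappa l^{-1/2}).\tag{9}$$

Let $\bar\epsilon$ be the mean of $l$ errors. Let $s^*$ be the path of partial sums of $\epsilon_i-\bar\epsilon$, shifted cyclically to start at its minimum. Given $\bar\epsilon=-u$ with $|u|\le b_0$, the vector $(\epsilon_i-\bar\epsilon)$ has density proportional to $\prod f_u(y_i)$ on the hyperplane $\sum y_i=0$. Hence

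$$l\,Z(u,\dots,u)=f_u^{*l}(0)\,E[\Psi(s^*)\mid\bar\epsilon=-u].$$

Apply Lemma 3 to the left side. Apply it also, with all $v_i=0$, to $f_u^{*l}(0)$. As $0\le\Psi(s^*)\le1$, we obtain

$$l\,Z(0)=f^{*l}(0)\,E[\Psi(s^*)\mid\bar\epsilon=-u]+O(\kappa|u|\,l^{-1/2}).$$

Now average over $u$. We have $E|\bar\epsilon|\le l^{-1/2}$ and $P(|\bar\epsilon|>b_0)\le2e^{-cl}$. By (3), this proves (9) with $s^*$ in place of $e$.

It remains to compare $s^*$ with $e$. Use the Hungarian representation, and extend $\mathcal W(t)=\mathcal B(t)-t\mathcal B(l)/l$ periodically. On an event $\mathcal H$ of probability at least $1-C/l$, the centered partial sums are within $C\log l$ of $\mathcal W$, and

$$|\mathcal W(t)-\mathcal W(t')|\le C\{(1+|t-t'|)\log l\}^{1/2}\quad\text{for all }t,t'.$$

Let $\tau$ minimize the centered partial sums, let $\tau'$ minimize $\mathcal W$, and let $\zeta$ be their cyclic distance. Take $e(t)=\mathcal W(\tau'+t)-\mathcal W(\tau')$. On $\mathcal H$ we have $\mathcal W(\tau)-\mathcal W(\tau')\le H:=C\log l$. So, for $1\le j\le l/2$,

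$$P(\zeta\ge j,\ \mathcal H)\le P\Big(\min_{[j,l-j]}e\le H\Big)\le CH/\sqrt j .$$

For the last step, recall that each half of the excursion has density at most $2^{3/2}$ with respect to a three-dimensional Bessel process $X$. Also $P(\inf_{t\ge j}X_t\le H)\le E(H/X_j)\le H/\sqrt j$.

It follows that $E[\sqrt\zeta;\mathcal H]\le C\log^2l$. On $\mathcal H$,

$$\max_i|s^*_i-e(i)|\le C\log l+C(\zeta\log l)^{1/2}.$$

On nonnegative paths, $\Psi$ is Lipschitz in the supremum norm with constant $C\rho$. Thus $|E\Psi(s^*)-E\Psi(e)|\le C\rho\log^3l+C/l$, which gives (9). ∎

## 3 The skeleton and the short blocks

Put $L=\lceil n^{2/3}(\log n)^{1/3}\rceil$ and $\eta=L/n$, so that $\eta\asymp(\log n/L)^{1/2}$. Call a fit *$K$-regular* if it has the following properties.

* **R1** For every block $(I,a)$ and every $i\in I$, we have $|[a]-m_i|\le K\eta$.
* **R2** Short blocks have $|a^\circ|\le Kl^{-1/2}\log n$. All other blocks have $|a^\circ|\le K(\log n/l)^{1/2}$.
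* **R3** Any $L$ consecutive indices meet at most $K\log^4n$ blocks which are not short.

By (2), R1 implies that every block has length at most $CL$. It also implies that the blocks with $a^\circ\ne0$ lie within $CL$ of an end of the sample. We call these the *outer* blocks.

**Lemma 4** *If $K$ is large enough, then with probability at least $1-C/n$ the fit $T_n$ is $K$-regular, and R3 holds even when the short blocks are counted.*

*Proof:* By Bernstein's inequality, there is an event $\Omega$ of probability at least $1-1/n$ with the following property. The average of any $l$ consecutive errors is at most $Cl^{-1/2}\log n$ in absolute value, and at most $C(\log n/l)^{1/2}$ if $l\ge\log n$. Since the value of a block is its average, R2 holds on $\Omega$.

The formula $\hat\mu_i=\max_{u\le i}\min_{v\ge i}(Y_u+\dots+Y_v)/(v-u+1)$, with $v=i+L$, gives $\hat\mu_i\le m_i+C\eta$ on $\Omega$ when $i+L\le n$. If $i+L>n$, then $[\hat\mu_i]\le\mu(1)\le m_i+C\eta$. The lower bound is symmetric, so R1 holds.

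Now fix $L$ consecutive indices starting at $i_0$, and fit the data in this window alone. A vertex of the global minorant inside the window is a vertex of the local one, so it is enough to count local blocks. On $\Omega$, a local block has $|a-m_{i_0}|\le Cl^{-1/2}\log n$, and (7) applies to it. The bound in (7) has total mass

$$\sum_{l\le L}C\,l^{-1/2}\log^2n\cdot l^{-1/2}\log n\le C\log^4n$$

over these pairs $(l,a)$. Apply the product formula to the window, and drop the constraint on the sum of the lengths. Since the values are ordered, the probability that $\Omega$ occurs and there are exactly $N$ local blocks is at most $(C\log^4n)^N/N!$. Sum over $N>K\log^4n$ and over all windows. ∎

**Lemma 5** *Fix $K$. On the event that $T_n$ is $K$-regular, the expected number of blocks with length $l$ and value in $da$ is at most*

$$\kappa\,l^{-1/2}\,(1+|a^\circ|\sqrt L)\,da .$$

*Proof:* The pair $(\{k+1,\dots,k+l\},a)$ occurs as a block with density $w_f(I,a)\,h_k^-h_{k+l}^+$, where

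$$h_k^-=P\Big(\sum_{i=j}^k(a-Y_i)>0\text{ for all }j\le k\Big),\qquad h_k^+=P\Big(\sum_{i=k+1}^j(Y_i-a)>0\text{ for all }j>k\Big).$$

In a regular fit only $CL$ positions $k$ are possible for a given $a$, and $w_f(I,a)\le\kappa l^{-1/2}$ by (7).

Let $x_+$ and $x_-$ be the positive and negative parts of $a^\circ$. Over the $L$ indices to the right of the block, the drift $m_i-a$ is at most $\beta=C\eta+x_-$. Apply Lemma 2(a) to the first $\min(L,\lfloor c/\beta^2\rfloor,n-k-l)$ steps, and argue in the same way on the left. This gives

$$h^+_{k+l}\le\kappa\{\eta+x_-+(n-k-l+1)^{-1/2}\},\qquad h_k^-\le\kappa\{\eta+x_++(k+1)^{-1/2}\}.$$

Multiply these bounds and sum over the $CL$ positions. Since $x_+x_-=0$ and $L\eta^2\le C\log n$, the sum is at most $\kappa(1+|a^\circ|\sqrt L)$. ∎

Put $n_0=r^{3/5}$ and $\Delta=n_0r\le n^{2/25}$, and fix $K$ as in Lemma 4. Let $\mathcal X$ be the family of sets of at most $n_0$ pairs from

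$$\mathcal Z=\{(l,a):l\le r,\ |a^\circ|\le Kl^{-1/2}\log n\}.$$

Removing or inserting such a set moves the ends of the other blocks by at most $\Delta$. By (2), such a move changes $m_i$ by at most $C\eta$. So there is a constant $K_1$ such that a $K$-regular fit with at most $n_0$ short blocks has a $K_1$-regular skeleton.

Let $\mathcal G$ be the set of $K_1$-regular fits which have no short block and no block with length in $(\sqrt n,\sqrt n+\Delta]$. For $u\in\mathcal G$ and almost every $\xi\in\mathcal X$, the long blocks of $u$ remain long when $\xi$ is inserted. Hence $u\oplus\xi$ is defined and has skeleton $u$. It is $K_2$-regular for some constant $K_2\ge K_1$. To check R1 for an inserted block, note that its $[a]$ lies between those of its neighbours in $u$, or between that of one neighbour and an end of the range of $\mu$.

By Lemmas 4 and 5, the number of short blocks is $O_P(\kappa\sqrt r)$. The probability of a block with length in $(\sqrt n,\sqrt n+\Delta]$ is at most $\kappa\Delta n^{-1/4}+C/n$. Therefore

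$$P\big((U_n,\xi_n)\in\mathcal G\times\mathcal X\big)\to1.\tag{10}$$

Let $|\nu_f^r|\le C\sqrt r$ be the mass of $\nu_f$ on $\{l\le r\}$, and let $\pi_f(\xi)=e^{-|\nu_f^r|}\prod_{z\in\xi}\nu_f(z)$ be the density of $\Pi_f^r$. Define

$$\alpha_f(u)=e^{|\nu^r_f|}\,p_f(u)\,1\{u\in\mathcal G\}.$$

**Proposition 2** *Uniformly in $u\in\mathcal G$,*

$$\int\big|1\{\xi\in\mathcal X\}\,p_f(u\oplus\xi)-\alpha_f(u)\pi_f(\xi)\big|\,d\xi=o(1)\,\alpha_f(u).\tag{11}$$

*Consequently $\int\alpha_f\to1$, and the law of $(U_n,\xi_n)$ differs from the measure $\alpha_f\otimes\pi_f$ by $o(1)$ in total variation.*

*Proof:* Consider a block of a $K_2$-regular fit which is not short. We claim that

$$\Big|\log\frac{w_f(I,a)}{W(I,a)}\Big|\le\kappa l^{-1/2},\qquad\text{and that it is at most }\kappa/r\text{ if }a^\circ=0.\tag{12}$$

The first bound is Proposition 1, and it implies the second when $l>r^2$. If $r<l\le r^2$ and $a^\circ=0$, then $|d_i|\le C\eta$. Lemma 1 and (3) give $\sqrt{2\pi l}\,w_f=1+O(1/r+r^5\eta)$. Directly, $\sqrt{2\pi l}\,W=1+O(r\eta)$. Since $r^6\eta\to0$, the claim follows.

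Now insert $\xi\in\mathcal X$ into $u\in\mathcal G$. Each inserted block shortens one long block and translates the blocks lying between the two. By R3 there are at most $C\log^4n$ of those. So at most $\kappa n_0$ blocks of $u$ are affected, and at most $\kappa$ of them are outer. The bounds (12), summed over the affected blocks before or after the insertion, total at most

$$\kappa(n_0/r+r^{-1/2})=o(1).\tag{13}$$

We also need the change in $W(I,a)$ when an affected block $I$ becomes $I'$. A translation changes $\sum d_i^2$ by at most $C\Delta\eta$, since $\sum_{i\in I}|m_{i\pm j}-m_i|\le Cj\eta$ for $j\le\Delta$. Shortening a long block changes $\sum d_i^2$ and $\log l$ by at most $C\Delta\log n/\sqrt n$.

For the last factor of $W$, obtain the excursions on the two blocks by scaling one standard excursion, and extend them by zero. By the Brownian modulus of continuity, their expected supremum distance is at most $C(\Delta\log n)^{1/2}$. The increments of $m$ involved add up to at most $C\eta$, and the factor itself is at least $1/\kappa$. Its relative change is thus at most $\kappa\eta\sqrt\Delta$. Altogether $\log W$ changes by at most $\kappa/r$ on each affected block. With (13), this shows that

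$$p_f(u\oplus\xi)=(1+o(1))\,p_f(u)\prod_{z\in\xi}w_z\tag{14}$$

uniformly, where $w_z$ is the weight of $z$ at its position in $u\oplus\xi$.

By R1, an inserted block has $|d_i+a^\circ|\le K_2\eta$. Hence $w_z$ and $\nu_f(z)$ both lie between two functions $\nu^-(z)\le\nu^+(z)$ on $\mathcal Z$, defined as follows. For $l\ge2$ take $\nu^\pm=(\nu_f\pm Cl^2\eta)_+$, by Lemma 1. For $l=1$ take the infimum and supremum of $f$ within $K_2\eta$ of $a^\circ$. Since $f$ has bounded variation and is continuous at $0$,

$$\int_{\mathcal Z}(\nu^+-\nu^-)\le Cr^3\eta\log n+C\sup_{|y|\le K_2\eta}|f(y)-f(0)|\to0 .$$

The mass of $\nu_f$ on $\{l\le r\}\setminus\mathcal Z$ also tends to zero. Therefore

$$\int_{\mathcal X}\Big|\prod_{z\in\xi}w_z-\prod_{z\in\xi}\nu_f(z)\Big|\,d\xi\le e^{\int\nu^+}-e^{\int\nu^-}=o\big(e^{|\nu_f^r|}\big).$$

Also $\Pi_f^r(\mathcal X)\to1$, since $n_0/\sqrt r\to\infty$. Together with (14), this proves (11).

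The map $T\mapsto(u,\xi)$ only splits a list of values and shifts integer lengths. So $p_f(u\oplus\xi)$ is the density of $(U_n,\xi_n)$ on $\mathcal G\times\mathcal X$. Integrating (11) over $u$ and using (10) gives the remaining claims. ∎

It remains to compare $\alpha_f$ with $\alpha_\phi$. The next lemma shows that a sum of small contributions from the blocks is nearly constant.

**Lemma 6** *Let $\mathcal A$ be a set of fits whose blocks all have length at most $L'$, with $P(T_n\notin\mathcal A)\le C/n$. Divide the indices into consecutive cells of length $L'$, the last possibly shorter. Given a measurable function $\delta(I,a)$, let $X_j$ be its sum over the blocks of $T_n$ which start in cell $j$. Suppose that $|X_j|\le\rho_n$ on $\mathcal A$, where*

$$\rho_n\to0\qquad\text{and}\qquad\rho_n\,E\Big[\sum_j|X_j|;\ T_n\in\mathcal A\Big]\to0 .$$

*Then there are constants $c_n$ such that $E\big[\,|e^{\sum X_j-c_n}-1|;\ T_n\in\mathcal A\big]\to0$.*

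*Proof:* Define $X_j'$ like $X_j$, but from the fit of the data in cells $j-1,j,j+1$ alone, and truncate it to $[-\rho_n,\rho_n]$. The local minorant lies between the global minorant and the diagram. It therefore equals the global minorant at each global vertex in the window, and by convexity also between such vertices. On $\mathcal A$ the window contains global vertices which enclose cell $j$. Hence $X_j'=X_j$ on $\mathcal A$, and the hypotheses give $\sum EX_j'^2\to0$.

The variables $X'_j$ with the same index modulo 3 are independent. Put $c_n=\sum EX'_j$. By the inequalities of Jensen and Hölder, for $t=1,2$,

$$1\le Ee^{t(\sum X_j'-c_n)}\le\exp\Big(C\sum EX_j'^2\Big)\to1 .$$

So $e^{\sum X'_j-c_n}\to1$ in $L_2$. ∎

**Proof of Theorem 1**

Let $\delta(I,a)=\log\{w_f(I,a)/w_\phi(I,a)\}$ for blocks which are not short and satisfy R1 and R2 with constant $K_2$. Let $\delta=0$ for all other blocks. Write $\Xi(T)$ for the sum of $\delta$ over the blocks of $T$. Then $\alpha_f$ is a constant multiple of $e^\Xi\alpha_\phi$.

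Apply Lemma 6 under normal errors, with $\mathcal A$ the set of $K_2$-regular fits and $L'=\lceil CL\rceil$. By (12), for both $f$ and $\phi$, we have $|\delta|\le\kappa l^{-1/2}$. By R3 we may take $\rho_n=\kappa r^{-1/2}$. At most $\kappa$ outer blocks contribute to $\Xi$, and Lemma 5 controls the other blocks. Thus

$$E\Big[\sum_j|X_j|;\ T_n\in\mathcal A\Big]\le\kappa+\kappa\sum_{l\le n}l^{-1/2}\,l^{-1/2}=n^{o(1)} .$$

The hypotheses of Lemma 6 therefore hold.

On the event in (10) we have $T_n\in\mathcal A$, and $\Xi(U_n)=\Xi(T_n)+o(1)$ uniformly, by (13). By (11) for $\phi$, the density of $U_n$ restricted to that event is $(1+o(1))\alpha_\phi$, uniformly on $\mathcal G$. Hence

$$\int|e^{\Xi(u)-c_n}-1|\,\alpha_\phi(u)\,du\to0 .$$

So some constant multiple of $\alpha_f$ is within $o(1)$ of $\alpha_\phi$ in $L_1$. Both functions have integral tending to 1, so the constant tends to 1 and $\int|\alpha_f-\alpha_\phi|\to0$.

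Proposition 2 for $\phi$ shows that $\alpha_\phi$ is within $o(1)$ of $Q_n$. Proposition 2 for $f$ now gives the theorem. All the estimates were uniform under A3. ∎

## 4 Applications

**An exact coupling:**

**Theorem 2** *Fix $\mu$ and assume A1–A3. Let $f$ and $g$ satisfy A4 with the same variance $\sigma^2$.*

*(a) The two estimators can be coupled so that (1) holds and $\|\tilde G_n^f-\tilde G_n^g\|=O_P(1/n)$.*

*(b) $d_{TV}(\mathcal L(T_n^f),\mathcal L(T_n^g))\to d_{TV}(\Pi_f,\Pi_g)$. The limit lies in $(0,1)$ if the two error laws differ.*

*(c) If $P(T_n\in\mathcal E_n)\to0$ under $N(0,\sigma^2)$ errors, for any measurable sets $\mathcal E_n$, then the same holds under errors with density $f$.*

*Proof:* By (3),

$$D:=\sum_l\int|\nu_f-\nu_g|\,da=\sum_l\Big\{(\mu(1)-\mu(0))\,|f^{*l}(0)-g^{*l}(0)|+\frac1l\int|f^{*l}-g^{*l}|\Big\}<\infty.\tag{15}$$

Construct the two Poisson processes from a common process with intensity $\nu_0=\nu_f\wedge\nu_g$, together with independent *extra* points. There are finitely many extra points, and there are none with probability $e^{-D}$. So $d_{TV}(\Pi_f,\Pi_g)<1$. It is positive for different error laws, because $\nu_f(1,\cdot)$ determines $f$. By (15), it is the limit of $d_{TV}(\Pi_f^r,\Pi^r_g)$. Theorem 1 now gives (b).

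For (c), take $g=\phi$. Replacing $\nu_f$ by $\nu_\phi$ for $l>l_0$ changes $\Pi_f^r$ arbitrarily little when $l_0$ is large. The modified law has an integrable likelihood ratio with respect to $\Pi_\phi^r$, since $\nu_\phi>0$. This ratio involves only the points with $l\le l_0$ and does not depend on $n$. Theorem 1 gives (c).

For (a), we first adjust the coupling so that the total lengths match at each end. This uses Mineka's coupling (see Lindvall, 1992). On $\{a<\mu(0)\}$, split off from $\nu_0$ the intensity which gives each of the lengths $2j$ and $2j+1$ the density $\nu_0(2j,a)\wedge\nu_0(2j+1,a)$. A point of this part is a pair $(j,a)$, with a fair coin to choose its length.

By the local limit theorem, the mass for a given $j$ is asymptotic to $1/(2j)$, so there are infinitely many such points. On the other hand, $\nu_f$ and $\nu_g$ have finite mass on $\{|a^\circ|>\varepsilon\}$ for every $\varepsilon>0$. The points can thus be listed in increasing order of $a$.

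Give the two processes opposite coins until the accumulated difference in length cancels that of the extra points below $\mu(0)$. Give them equal coins afterwards. Simple random walk is recurrent, so this takes finitely many steps, and each process keeps its law. Do the same above $\mu(1)$.

There is now a random $\varepsilon>0$ with the following properties. The processes agree on $\{0<|a^\circ|\le\varepsilon\}$. They have the same finite total length $\tau_-$ on $\{a^\circ<-\varepsilon\}$, and the same finite total length $\tau_+$ on $\{a^\circ>\varepsilon\}$. On $\{a^\circ=0\}$ they differ by finitely many extra points, of total length $\tau_0$. None of this depends on $n$.

Restrict the processes to $l\le r$, call them $\xi^f$ and $\xi^g$, and let $U\sim Q_n$ be independent of them. By Theorem 1, we can arrange that $T_n^f=U\oplus\xi^f$ and $T_n^g=U\oplus\xi^g$ with probability tending to one. By R2, all values of $U$ have $|a^\circ|<\varepsilon$ with probability tending to one. The unmatched outer blocks then occupy the first $\tau_-$ and the last $\tau_+$ indices of both fits, and they displace the other blocks identically.

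An extra point with $a^\circ=0$ has a uniformly distributed value $a$, independent of $U$ and of the other points. By R1, with probability tending to one $U$ has a value in $(a,a+C\eta]$. By Lemma 5, the probability that a block of $U$ with value in that interval is not long is at most $\kappa n^{1/4}\eta+o(1)\to0$. The probability that another Poisson point with $l\le r$ falls there is at most $C\sqrt r\,\eta+o(1)\to0$.

So each such extra block is immediately followed by a long block, and its insertion changes only its own $l$ fitted values. With probability tending to one, the count in (1) is at most $\tau_-+\tau_0+\tau_+$. The fitted values are uniformly $O_P(1)$, so the bound on the minorants follows. ∎

Part (c) transfers every rate of convergence in probability, and every weak law of large numbers, from normal errors to errors satisfying A4. It applies to any function of the estimator. Part (a) transfers the limit distribution of any statistic which is insensitive to $O_P(1)$ fitted values. For example, the numbers of blocks of the coupled fits differ by $O_P(1)$; this number is the degrees of freedom of Meyer & Woodroofe (2000). Part (b) shows that no test based on the minorant can consistently distinguish $f$ from $g$, even when $\mu$ is known.

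**The information in the GCM:**

Let $\mathcal T_n(f)$ be the experiment of observing only $\tilde G_n$, with the design and $f$ known, and with $\mu$ ranging over the class in A3. Two sequences of experiments are asymptotically equivalent if each can be turned into the other by a randomization which does not depend on $\mu$, with an error that is uniformly $o(1)$ in total variation (Le Cam, 1986). Let $\mathcal I(f)\in[\sigma^{-2},\infty]$ be the Fisher information for location. It equals $\sigma^{-2}$ only for normal errors. Let $\Phi$ be the standard normal distribution function.

**Proposition 3** *Assume A1–A3, and let $f$ and $g$ satisfy A4 with the same variance $\sigma^2$.*

*(a) $\mathcal T_n(f)$ and $\mathcal T_n(g)$ are asymptotically equivalent.*

*(b) Let $h$ be Lipschitz, with $H^2=\int h^2d\Lambda>0$. Under errors with density $f$, the total variation distance between the laws of $\tilde G_n$ at $\mu$ and at $\mu+h/\sqrt n$ tends to $2\Phi(H/(2\sigma))-1$. For $G_n$ the limit is $2\Phi(H\sqrt{\mathcal I(f)}/2)-1$.*

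*In particular, if $f$ is not normal, observing the GCM is not asymptotically equivalent to observing the CSD.*

*Proof:* Given $T_n^g$, compute its skeleton $U_n$. If $U_n\in\mathcal G$, its values at the indices $\lceil n^{3/4}\rceil$ and $n-\lceil n^{3/4}\rceil$ are within $Cn^{-1/4}$ of $\mu(0)$ and $\mu(1)$, by R1 and (2). Use these estimates in $\nu_f$, draw a Poisson process $\xi$ on $\{l\le r\}$, and report $U_n\oplus\xi$. If this is undefined, report any fit.

The variation of $f^{*l}$ is at most that of $f$. So the estimated intensity differs from $\nu_f$ on $\{l\le r\}$ by at most $Crn^{-1/4}\to0$ in $L_1$. By Theorem 1, the law of the output is uniformly within $o(1)$ of that of $T_n^f$. Exchanging $f$ and $g$ proves (a).

For (b), both functions satisfy A3 after a slight change of $A$ and $B$. By (a) with $g$ normal, the distance for $\tilde G_n$ is asymptotically at most that for a full normal sample. The latter tends to $2\Phi(H/(2\sigma))-1$.

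For the reverse inequality, note that the residuals sum to zero over each block, and that the blocks have length $O_P(L)$. Their partial sums are therefore uniformly $O_P((L\log n)^{1/2})$. Summation by parts gives $\sum h(t_i)(Y_i-\hat\mu_i)=o_P(\sqrt n)$. Hence $n^{-1/2}\sum h(t_i)(\hat\mu_i-m_i)$ is asymptotically $N(0,\sigma^2H^2)$ at $\mu$, and $N(H^2,\sigma^2H^2)$ at $\mu+h/\sqrt n$. The test which rejects above $H^2/2$ attains the bound.

When $\mathcal I(f)<\infty$, the statement for $G_n$ is the classical local asymptotic normality of location regression (Hájek & Šidák, 1967, Chapter VI). When $\mathcal I(f)=\infty$, the squared Hellinger distance between $f$ and its shift by $u$, divided by $u^2$, tends to infinity as $u\to0$. The two laws then separate. ∎

**A bootstrap in total variation:**

Bootstrap methods for monotone estimators have been justified for particular statistics. Examples are a value at one point (Sen, Banerjee & Woodroofe, 2010) and an $L_1$ distance (Durot, Groeneboom & Lopuhaä, 2013). The product formula lets us treat all functions of a pivot at once. Extend $\mu$ continuously to $\mathbb R$, with slope $\sigma$ outside $[0,1]$, and define

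$$V_n=\{(l,\mu^{-1}(a)):(l,a)\in U_n\}.$$

This records every knot of the skeleton, and the point at which $\mu$ crosses each fitted level.

**Proposition 4** *Assume A1–A4 and fix $\alpha>1/6$. Let $\tilde\mu$ be Lipschitz, with $\|\tilde\mu'-\mu'\|+|\tilde\sigma-\sigma|\le n^{-\alpha}$. Let $\tilde V_n$ be the corresponding pivot for the same design, regression function $\tilde\mu$ and $N(0,\tilde\sigma^2)$ errors. Then $d_{TV}(\mathcal L(V_n),\mathcal L(\tilde V_n))\to0$, uniformly over such $\tilde\mu$ and $\tilde\sigma$.*

*Proof:* By Theorem 1 we may take $f$ to be normal. Rescale both models to unit variance, which does not change the pivots. Then $\psi=\tilde\mu\circ\mu^{-1}$ has derivative $1+O(n^{-\alpha})$ almost everywhere.

Apply $\psi^{-1}$ to the values of the fit in the second model. The resulting fit has a product density with weights $\psi'(a)\,w_\phi(\tilde d)$, where $\tilde d_i=\psi(m_{k+i})-\psi(a)$. The $\tilde d_i$ and their increments agree with those of $d$ up to factors $1+O(n^{-\alpha})$.

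For normal errors, $f_b=\phi$ and (6) holds for every nondecreasing $d$. With $s^*$ as in the proof of Proposition 1, it gives

$$w_\phi(d)=(2\pi l)^{-1/2}e^{-\sum d_i^2/2}\,Ee^{-X},\qquad X=\sum(d_{i+1}-d_i)s_i^*\ge0 .$$

On a regular fit, $\sum d_i^2\le C\log^2n$ and $0\le-\log Ee^{-X}\le EX\le C\log n$. For $0<t<1$, Jensen's inequality gives

$$Ee^{-(1+t)X}\ge(Ee^{-X})^{1+t},\qquad Ee^{-(1-t)X}\le(Ee^{-X})^{1-t}.$$

Hence the logarithm $\delta$ of the ratio of the two weights is $O(n^{-\alpha}\log^2n)$ on every block of a regular fit.

Let $\mathcal A$ be the event of Lemma 4, with $K$ large enough to serve for both laws. Lemma 6 applies with $\rho_n=\kappa n^{-\alpha}$, because there are at most $n^{1/3}$ cells and $n^{1/3}\rho_n^2\to0$. So on $\mathcal A$, one density is within $o(1)$ in $L_1$ of a constant multiple of the other. Both laws give $\mathcal A$ probability tending to one, so the constant tends to one. Finally, forming the skeleton commutes with applying $\psi^{-1}$ to the values. ∎

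By the uniformity, $\tilde\mu$ and $\tilde\sigma$ may be estimated from the data. Suppose, for example, that $\mu''$ is bounded. Least squares slopes on $\lceil n^{1/5}\rceil$ equal subintervals estimate $\mu'$ uniformly to within $O_P(n^{-1/5}\sqrt{\log n})$. The statistic $\sum(Y_{i+1}-Y_i)^2/(2n)$ estimates $\sigma^2$ to within $O_P(n^{-1/2})$. Simulation with normal errors then estimates the probabilities of all events concerning $V_n$ uniformly, whether or not they correspond to a limit distribution.

## 5 Conclusion

Under A1–A4, the Kiefer–Wolfowitz bound says that the GCM is close to the CSD as a function. The results here say what it keeps as a statistic. Asymptotically, it depends on the error law only through the variance and an independent Poisson process of short blocks. Two error laws with the same variance differ in only finitely many of those blocks. The minorant can therefore replace the diagram for smooth linear statistics, but it cannot recover the extra information which non-normal errors provide.

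The assumptions mark the limits of what has been proved. The lower bound on the slope keeps the drift small across each block, which Proposition 1 requires. The bounded variation of the density is used in Lemmas 1 and 3. Regression functions with flat pieces or jumps, and errors which are discrete or heavy-tailed, are not covered. We have not tried to find the best rate in Theorem 1, and the exponent in the definition of $r$ was chosen for convenience.
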